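# The attainable constants of adaptive sup-norm estimation on finite families of anisotropic Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function observed in Gaussian white noise belongs to an anisotropic Hölder class with known radii. Its exponent vector is an unknown element of an arbitrary finite set $B\subset(0,1]^d$. For the $p$-th power of the sup-norm loss, $p\ge1$, we find all the vectors of asymptotic risk constants that a single estimator can attain. They form an explicit polyhedron, which gives the exact asymptotics of the adaptive minimax risk under every choice of normalizing constants. Bertin obtained exact asymptotics when $B$ is strictly ordered in every coordinate. We need no order, and we allow different classes to have the same effective smoothness. Such classes compete with each other, and the trade-off is governed by Ingster's detection boundary for sparse normal mixtures. If the effective smoothnesses are distinct, the results hold for all $p>0$.

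**Key Words:** anisotropic Hölder class, exact adaptive constant, sparse detection boundary, uniform norm, white noise model.

## 1 Introduction

In sup-norm estimation, ignorance of the smoothness usually leaves the rate unchanged, so the price of adaptation appears only in the constant. This paper determines that price for finite families of anisotropic Hölder classes. The observation is
$$dY_t=f(t)\,dt+\varepsilon\,dW_t,\qquad t\in\mathbb R^d,\qquad \varepsilon=\sigma/\sqrt n,\tag{1}$$
where $dW$ is a standard Gaussian white noise and $\sigma>0$ is known. Errors are measured by $\|g\|_\infty=\sup_{[0,1]^d}|g|$. A known vector $L\in(0,\infty)^d$ is fixed, and for $\beta\in(0,1]^d$ we put
$$\Sigma(\beta)=\Big\{f:\ |f(x)-f(y)|\le\sum_{i=1}^dL_i|x_i-y_i|^{\beta_i}\ \text{ for all }x,y\in\mathbb R^d\Big\},$$
$$\bar\beta=\Big(\sum_i1/\beta_i\Big)^{-1},\qquad Q(\beta)=2+1/\bar\beta,\qquad \psi_n(\beta)=\Big(\frac{\log n}{n}\Big)^{1/Q(\beta)}.$$
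We call $\bar\beta$ the effective smoothness. If $\beta$ is known, then for every $p>0$
$$\lim_{n\to\infty}\inf_{T_n}\sup_{f\in\Sigma(\beta)}\mathbb E_f\Big(\frac{\|T_n-f\|_\infty}{\psi_n(\beta)}\Big)^p=C_0(\beta)^p,\tag{2}$$
where the infimum is over all estimators and
$$C_0(\beta)^{Q(\beta)}=\frac{\sigma^2\,\Gamma(3+1/\bar\beta)}{2^d(2\bar\beta+1)}\prod_{i=1}^d\frac{L_i^{1/\beta_i}}{\Gamma(1+1/\beta_i)}.$$
For $d=1$ this constant goes back to Korostelev (1993) and Donoho (1994). The anisotropic case is due to Bertin (2004). See also Bertin (2005) for observations on $\mathbb R^d$.

Now let $\beta$ be an unknown element of a known finite set $B\subset(0,1]^d$. For $C=(C_\beta)\in(0,\infty)^B$ define
$$R_n(T_n,C)=\max_{\beta\in B}\sup_{f\in\Sigma(\beta)}\mathbb E_f\Big(\frac{\|T_n-f\|_\infty}{C_\beta\psi_n(\beta)}\Big)^p.\tag{3}$$
Lepski (1992) found the exact asymptotics of this risk for $d=1$, and Tsybakov (1998) solved the analogous problem on Sobolev classes. Bertin (2005) treated general $d$, assuming that the numbers $\bar\beta$, $\beta\in B$, are distinct. She proved that $\liminf_n\inf_{T_n}R_n(T_n,C)\ge1$ for
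$$C_\beta=C_0(\beta)\Big(1+p\,\frac{\bar\beta_{\max}-\bar\beta}{2\bar\beta_{\max}+1}\Big)^{1/Q(\beta)},\qquad\bar\beta_{\max}=\max_{\beta\in B}\bar\beta.\tag{4}$$
She showed that this bound is attained under her Condition (P), which requires that $\bar\gamma<\bar\beta$ imply $\gamma_i<\beta_i$ for all $i$. Without (P), her upper and lower bounds differ.

Later work on anisotropic adaptation, such as Goldenshluger and Lepski (2008) and Lepski (2013, 2015), covers much larger scales of classes but concerns rates. Unions of classes with a common effective smoothness were studied for the pointwise loss by Klutchnikoff (2005) and by Goldenshluger and Lepski (2008), again at the level of rates.

We remove both of Bertin's assumptions on $B$. For every finite $B$ and every $p\ge1$, we describe the set of all $C$ for which $\limsup_nR_n(T_n,C)\le1$ is achievable. The main new phenomenon concerns classes with equal effective smoothness. Each such pair imposes a lower bound on the *sum* of its two constants, so a best vector of constants need not exist. The bound involves the detection boundary of Ingster (1997) and Donoho and Jin (2004). The estimator attaining it uses a test of higher criticism type.

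For example, let $d=2$, $L_1=L_2$, $p\ge1$ and $B=\{(1,a),(a,1)\}$ with $0<a<1$. The exponents are known here, but not which coordinate is the rough one. We prove that this ignorance is asymptotically free if and only if $a\ge1/\sqrt2$.

## 2 Main results

### 2.1 The set B

The set $B$ is any nonempty finite subset of $(0,1]^d$. Two distinct vectors $\gamma,\beta\in B$ are *tied* if $\bar\gamma=\bar\beta$.

To an ordered pair $(\gamma,\beta)$ of distinct vectors with $\bar\gamma\le\bar\beta$ we attach the sets
$$I=\{i:\gamma_i>\beta_i\},\qquad J=\{i:\gamma_i<\beta_i\},\qquad E=\{i:\gamma_i=\beta_i\},$$
and the numbers
$$Q=Q(\gamma),\qquad q=2+\sum_{i\in I\cup J}\frac1{\gamma_i},\qquad\kappa=\bar\gamma\sum_{j\in J}\Big(\frac1{\gamma_j}-\frac1{\beta_j}\Big).$$
The set $J$ is nonempty and $0<\kappa<1$. For a tied pair, exchanging $\gamma$ and $\beta$ exchanges $I$ and $J$ and leaves $E,Q,q,\kappa$ unchanged.

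### 2.2 Two families of constants

For a pair as above, let
$$A(\gamma,\beta)=C_0(\gamma)\prod_{i\in I\cup E}2^{1/(Q\gamma_i)},\qquad c(\gamma,\beta)=1+p\,\frac{\bar\beta-\bar\gamma}{2\bar\beta+1}.$$
The first family of constants is indexed by $\gamma\in B$:
$$C^*_\gamma=\max\Big\{C_0(\gamma),\ \max_{\beta\in B:\ \bar\beta>\bar\gamma}A(\gamma,\beta)\,c(\gamma,\beta)^{1/Q(\gamma)}\Big\}.\tag{5}$$
A maximum over the empty set is taken to be $0$.

The second family is indexed by the tied pairs. Put
$$G(x)=\begin{cases}\tfrac12-x^2,&0\le x\le\tfrac12,\\(1-x)^2,&\tfrac12\le x\le1,\end{cases}\qquad\quad\Lambda_x(u,v)=(x-u)_+^2+(v_+^2-\kappa)_+.$$
The function $G$ is Ingster's boundary. Among $N$ independent normal observations of unit variance, $N^\alpha$ randomly placed means of size $x\sqrt{2\log N}$ are detectable if $\alpha>G(x)$ and undetectable if $\alpha<G(x)$.

Let $\mathcal F_\kappa$ be the compact set of points $(x,y)\in[0,1]^2$ such that either $xy=0$, or
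$$\Lambda_x(u,v)\le G(x)\quad\text{and}\quad\Lambda_y(v,u)\le G(y)\qquad\text{for some }(u,v)\in[0,1]^2.\tag{6}$$
For a tied pair define
$$\Omega(x,y)=\Big[\big(A(\gamma,\beta)^Qx^2\big)^{1/q}+\big(A(\beta,\gamma)^Qy^2\big)^{1/q}\Big]^{q/Q},\qquad D(\gamma,\beta)=\max_{\mathcal F_\kappa}\Omega.\tag{7}$$
Finally, let $\mathcal P(B)$ be the polyhedron of vectors $r\in(0,\infty)^B$ satisfying
$$r_\gamma\ge C_\gamma^*\quad\text{for all }\gamma\in B,\tag{8}$$
$$r_\gamma+r_\beta\ge D(\gamma,\beta)\quad\text{for all tied }\gamma,\beta\in B.\tag{9}$$

### 2.3 A lower bound

Besides the risk (3), we consider the property
$$\lim_{n\to\infty}\max_{\beta\in B}\sup_{f\in\Sigma(\beta)}\mathbb E_f\Big(\frac{\|T_n-f\|_\infty}{\psi_n(\beta)}-r_\beta\Big)_+^p=0.\tag{10}$$
It implies $\limsup_nR_n(T_n,r)\le1$.

**Theorem 1.** *Let $p>0$ and $r\in(0,\infty)^B$, and let $T_n$ be estimators with $\liminf_nR_n(T_n,r)\le1$. Then (8) holds. If moreover $p\ge1$, or if $T_n$ satisfies (10), then (9) holds as well.*

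### 2.4 An upper bound

**Theorem 2.** *For every $p>0$ and every $r\in\mathcal P(B)$, there are estimators satisfying (10).*

### 2.5 Exact asymptotics

**Theorem 3.** *Let $B\subset(0,1]^d$ be finite. Assume that $p\ge1$, or that $p>0$ and $B$ has no tied pair. Then, for every $C\in(0,\infty)^B$,*
$$\lim_{n\to\infty}\inf_{T_n}R_n(T_n,C)=\Xi(C)^p,\qquad\Xi(C)=\max\Big\{\max_{\gamma\in B}\frac{C^*_\gamma}{C_\gamma},\ \max_{\gamma,\beta\text{ tied}}\frac{D(\gamma,\beta)}{C_\gamma+C_\beta}\Big\}.$$
*In particular, $\limsup_nR_n(T_n,C)\le1$ is achievable if and only if $C\in\mathcal P(B)$.*

For a symmetric pair, the maximum in (7) has a closed form. Let
$$x_*(\kappa)=\begin{cases}2-\sqrt{2(1-\kappa)},&\kappa\le1/9,\\(1+\sqrt\kappa)/2,&\kappa\ge1/9.\end{cases}$$

**Theorem 4.** *Let $p\ge1$, $d\ge2$, $L_1=L_2$ and $\gamma\in(0,1]^d$ with $\gamma_1>\gamma_2$. Let $\beta$ be obtained from $\gamma$ by exchanging the first two coordinates, so that $\kappa=\bar\gamma(1/\gamma_2-1/\gamma_1)$. Then*
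$$D(\gamma,\beta)=2C_0(\gamma)\big(2^{1/\gamma_1}x_*(\kappa)^2\big)^{1/Q}$$
*and*
$$\lim_{n\to\infty}\inf_{T_n}\sup_{f\in\Sigma(\gamma)\cup\Sigma(\beta)}\mathbb E_f\Big(\frac{\|T_n-f\|_\infty}{C_0(\gamma)\psi_n(\gamma)}\Big)^p=\max\big\{1,\ 2^{1/\gamma_1}x_*(\kappa)^2\big\}^{p/Q}.$$
*For $d=2$ and $\gamma=(1,a)$, this limit equals $1$ if and only if $a\ge1/\sqrt2$.*

### 2.6 Some remarks

1. Without ties, $C^*$ is the least element of $\mathcal P(B)$. If (P) also holds, then $I\cup E$ is always empty and $C^*$ equals (4). This recovers Theorem 2 of Bertin (2005). With ties there may be no least element. In Theorem 4 this happens whenever the limit exceeds $1$.

2. The constants have the following informal meaning. In the directions $I\cup E$, both classes contain a V-shaped background, and a bump placed on it can be twice as steep as usual. This gives the powers of $2$ in $A$. For a tied pair, the bumps of the two classes are elongated in different directions, like rows and columns. Out of about $N$ columns, each row crosses about $N^\kappa$. If too few rows or columns carry a bump to be detected, then at a crossing the estimator must choose between a raised row and a lowered column. Condition (6) describes the amplitudes for which it cannot always choose correctly.

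3. For two untied classes, Theorem 4 of Bertin (2005) loses a factor $M_3(\gamma)$ relative to (4). In the preprint version, the proof of her Lemma 2 evaluates $\lambda_3^{-1/(2\bar\gamma)}=2^{1/(2\bar\gamma+1)}$ with the opposite sign in the exponent. After correction, $M_3(\gamma)=2^{1/(2\bar\gamma+1)}$, and Theorem 1 should be compared with this value. The exact factor $A(\gamma,\beta)/C_0(\gamma)$ is strictly smaller, because $J\ne\emptyset$.

4. Several ideas in the proofs come from earlier work. Cone-shaped kernels are those of Korostelev (1993), Donoho (1994) and Bertin (2004). Convolving kernels adapted to different classes follows Lepski and Levit (1998) and Bertin (2005). The role of differences between functions from two classes was brought out by Cai and Low (2005). Combining pairwise estimators by a max–min formula appears in Juditsky and Nemirovski (2020). The change of measure used for (8) is of the kind used by Lepski (1992) and Tsybakov (1998). Lemma 4 modifies the exceedance counts of Donoho and Jin (2004) so that they tolerate small nonzero means under the null hypothesis.

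5. If $p<1$ and $B$ has ties, Theorems 1 and 2 still show that (10) is achievable exactly on $\mathcal P(B)$. We do not determine the limit of $\inf_{T_n}R_n(T_n,C)$ in that case.

## 3 Some preliminary results

The results of this section are proved in Section 8.

Bounds are meant for $n$ large, uniformly in the space variable and in $f$ over the class under consideration. "W.h.p." means with probability tending to $1$, with the same uniformity. We write $\ell=\log n$, and $\bar\Phi$ is the standard normal tail. All kernels are even and compactly supported. We write $Kf=K*f$ and $KY(t)=\int K(t-u)\,dY_u$, and products of kernels denote convolutions. The notation $\xi\preceq_\beta r$ means
$$\sup_{f\in\Sigma(\beta)}\mathbb E_f\big(\xi/\psi_n(\beta)-r\big)_+^p\to0.$$
This relation is preserved under finite maxima of the left-hand side.

Fix $\gamma\in B$ and put
$$\psi=\psi_n(\gamma),\qquad h_i=\psi^{1/\gamma_i},\qquad N=\prod_ih_i^{-1}=(n/\ell)^{1/(2\bar\gamma+1)},\qquad\tau=\sqrt{2\log N}.$$
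Then $\varepsilon^2N\ell=\sigma^2\psi^2$. For a set $F$ of coordinates, let $\rho_F(w)=\sum_{i\in F}L_i|w_i|^{\gamma_i}$, and let $\rho=\rho_{\{1,\dots,d\}}$.

Partition $[0,1]^d$ into boxes with sides $1/\lceil\ell/h_i\rceil$, called *$\gamma$-cells*. Let $[t]$ be the centre of the cell containing $t$. The set $\mathcal G$ of centres has $N^{1+o(1)}$ elements.

**Lemma 1.** *For fixed $a,k_1,\dots,k_d>0$, the function $\phi(w)=(a\psi-\sum_ik_iL_i|w_i|^{\gamma_i})_+$ satisfies $\|\phi\|_1\asymp\psi/N$, $\|\phi\|_2^2\asymp\psi^2/N$ and*
$$\frac{\|\phi\|_2^2}{\varepsilon^2\tau^2}\longrightarrow\Big(\frac a{C_0(\gamma)}\Big)^{Q(\gamma)}\prod_ik_i^{-1/\gamma_i}.$$

**Lemma 2.** *Let $K=K_n$ satisfy $\|K(\cdot+w)-K\|_2\le n^a|w|^{1/a}$ for $|w|\le\sqrt d$, with $a\ge1$ fixed. If $v\ge\max(1,\|K\|_2)$, then*
$$\mathbb P_f\big(\|KY-Kf\|_\infty>\varepsilon v(c_{a,d}\sqrt\ell+z)\big)\le e^{-z^2/2},\qquad z\ge0.$$
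*In particular, if $\|K\|_2^2=o(N)$, then $\mathbb P_f(\|KY-Kf\|_\infty>\delta\psi)=o(n^{-m})$ for all fixed $\delta,m>0$.*

The continuity assumption holds for normalized cones and boxes of polynomial width. It is preserved by convolution with probability measures and by sums and differences. It therefore holds wherever Lemma 2 is applied below.

Let $K_\gamma$ be the probability density proportional to $(C_0(\gamma)\psi-\rho)_+$, and let $\hat f_\gamma(t)=K_\gamma Y([t])$. This is a discretized version of the estimator of Bertin (2004).

**Proposition 1.** $\|\hat f_\gamma-f\|_\infty\preceq_\gamma C_0(\gamma)$.

The next lemma converts bounds in probability into bounds on moments.

**Lemma 3.** *Let $\bar\gamma\le\bar\beta$. There is a constant $M$ with the following property. Every estimator $U$ with values in $[-\infty,\infty]$ can be replaced by a real-valued estimator $U^\circ$ such that, for $f\in\Sigma(\gamma)\cup\Sigma(\beta)$ and all $t\in[0,1]^d$,*
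$$(U^\circ(t)-f(t))_\pm\le\min\{(U(t)-f(t))_\pm,\ M\psi\}+\zeta,$$
*where $\zeta\ge0$ does not depend on $t$ and $\mathbb E_f\zeta^p=o(n^{-p})$.*

From now on we set $G(x)=-1$ for $x>1$.

**Lemma 4.** *Let $(X_t)_{t\in\mathcal G}$ be normal variables with unit variances and means $\mu_t$. Suppose that each of them is independent of all but $N^{o(1)}$ of the others. Fix $x>0$, $\eta\in(0,1)$ and $c_0>0$. There is an event $\mathcal A(x,\eta)$, defined from $(X_t)$ without knowledge of the means, such that:*

*(a) if $\max_t|\mu_t|\le N^{-c_0}$, then w.h.p. $\mathcal A(x,\eta)$ does not occur;*

*(b) if $\#\{t:\mu_t\ge x\tau\}\ge N^{G(x)+\eta}$, then w.h.p. $\mathcal A(x,\eta)$ occurs.*

*Both statements are uniform in the means.*

Now fix $\beta\ne\gamma$ with $\bar\gamma\le\bar\beta$, and a number $D>0$. For $\theta\in[0,1]$ put
$$\phi_\theta=\big(\theta(D\psi-2\rho_E)-2\rho_I-\rho_J\big)_+,\qquad x_\theta=\theta^{q/2}\big(D/A(\gamma,\beta)\big)^{Q/2}.$$
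Since $q=Q-\sum_{i\in E}1/\gamma_i$, Lemma 1 gives
$$\|\phi_\theta\|_2\sim x_\theta\,\varepsilon\tau\qquad(\theta>0).\tag{11}$$

We use three averaging kernels.

- $S$ is uniform on the box $\{|w_i|\le h_i/\ell\text{ for all }i\}$.
- $P$ acts only on the variables in $J$ and is uniform on $\{|w_j|\le\ell^{d+1}h_j,\ j\in J\}$.
- $V$ acts only on the variables in $E$ and has density proportional to $(D\psi-2\rho_E)_+^{q-1}$. It is the identity if $E=\emptyset$.

By scaling, $z_0=\psi^{-1}\int\rho_E\,dV$ does not depend on $n$, and $0\le z_0<D/2$. Put
$$z_\theta=z_0+\theta(D-2z_0),\qquad\text{so that}\quad z_\theta+z_{1-\theta}=D.$$
For $\theta>0$, define the statistics of unit variance
$$X_\theta(t)=\frac{(\phi_\theta-P\phi_\theta)Y(t)}{\varepsilon\|\phi_\theta-P\phi_\theta\|_2}.$$

**Proposition 2.** *There is $c_0>0$ such that the following holds for each fixed $\theta\in(0,1]$.*

*(a) $Sf=f+o(\psi)$ on $\Sigma(\gamma)$, and $Pf=f+o(\psi)$ on $\Sigma(\beta)$. Moreover, $\|PS\|_2^2=o(N)$ and $\|P\phi_\theta\|_2=o(\|\phi_\theta\|_2)$.*

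*(b) The family $(X_\theta(t))_{t\in\mathcal G}$ satisfies the independence assumption of Lemma 4. For $f\in\Sigma(\beta)$ we have $|\mathbb E_fX_\theta(t)|\le N^{-c_0}$.*

*(c) For $f\in\Sigma(\gamma)$, $t\in[0,1]^d$ and either choice of sign,*
$$\pm(f-VPf)(t)\ge z_\theta\psi\quad\Longrightarrow\quad\pm\mathbb E_fX_\theta([t])\ge(x_\theta-o(1))\tau.$$

For a tied pair, a prime marks the objects obtained by exchanging $\gamma$ and $\beta$. These are $h_i'$, $[t]'$, $\phi'_\theta$, $x'_\theta$, $S'$, $P'$ and $X'_\theta$. The objects $\psi,N,\tau,V,z_\theta$ are unchanged. The definitions give
$$\Omega(x_\theta,x'_{1-\theta})=D\qquad(0\le\theta\le1),\tag{12}$$
$$\prod_i\min(h_i,h'_i)=N^{-1-\kappa},\qquad\prod_i\max(h_i,h'_i)=N^{-1+\kappa}.\tag{13}$$
The first product in (13) controls the volume of the intersection of two supports. Hence, for $0<\theta<1$ and all $s,s'$,
$$\big\langle\phi_\theta(\cdot-s),\phi'_{1-\theta}(\cdot-s')\big\rangle=O(N^{-\kappa})\,\|\phi_\theta\|_2\|\phi'_{1-\theta}\|_2.\tag{14}$$

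## 4 Proof of Theorem 1

We work along a subsequence on which $\limsup R_n(T_n,r)\le1$. Fix $\gamma\ne\beta$ with $\bar\gamma\le\bar\beta$, and numbers $D>0$, $\theta\in(0,1]$, $\lambda\in(0,1)$. Put
$$m_i=\max(\gamma_i,\beta_i),\qquad H_i=2(D\psi/L_i)^{1/m_i},\qquad Z_i(t)=L_i\,\mathrm{dist}(t_i,H_i\mathbb Z)^{m_i}.$$
Thus $0\le Z_i\le D\psi$. The background function is
$$F_0=\sum_{i\in I}Z_i-\sum_{i\in J}Z_i+(2\theta-1)\sum_{i\in E}Z_i.$$

A *block* is a box contained in $[0,1]^d$, with sides $H_i$ and centre $b\in\prod_iH_i\mathbb Z$. A *row* of this block is a pair $(b,s)$, where $s_i=0$ for $i\notin J$ and
$$s_j\in2(D\psi/L_j)^{1/\gamma_j}\,\mathbb Z,\qquad|s_j|\le H_j/\ell\qquad(j\in J).$$
The *bump* of the row is $\phi_\theta(\cdot-b-s)$. It vanishes outside the block, and no two bumps are positive at the same point. The number of blocks is of order $N^{1-\kappa}$. The number of rows in a block is of order $N^\kappa\ell^{-|J|}$.

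**Lemma 5.** *For $n$ large, $\lambda F_0\in\Sigma(\beta)$. Moreover, $\lambda(F_0+g)\in\Sigma(\gamma)$ whenever $g$ is the sum of the bumps of a set of rows.*

**• Proof of (8)**

By (2), $r_\gamma\ge C_0(\gamma)$. Let $\bar\beta>\bar\gamma$ and $c=c(\gamma,\beta)$, and note that
$$\big(\psi/\psi_n(\beta)\big)^p=N^{c-1}.\tag{15}$$
Take $\theta=1$ and $D<A(\gamma,\beta)c^{1/Q}$, so that $x_1^2<c$. Choose $e$ with $(x_1^2-1)_+<e<c-1$.

Let $P_0$ be the law of the observation for $f=\lambda F_0$. Let $P_k$ be the law when $\lambda$ times the bump of the $k$-th row is added, and let $\bar P$ be the average of these $N^{1+o(1)}$ laws. By (11), under $P_k$ we have $dP_k/dP_0\le N^{x_1^2}$ w.h.p. For $j\ne k$, the ratio $dP_j/dP_0$ has mean $1$ under $P_k$, because the bumps are orthogonal. Hence $\bar P(d\bar P/dP_0>N^e)\to0$.

Fix $\delta>0$ and let $\mathcal E=\{\|T_n-\lambda F_0\|_\infty>\delta\psi\}$. Since $\lambda F_0\in\Sigma(\beta)$, Markov's inequality and (15) give $P_0(\mathcal E)=O(N^{1-c})$. Therefore
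$$\bar P(\mathcal E)\le N^eP_0(\mathcal E)+o(1)\to0.$$
Outside $\mathcal E$, the error under any $P_k$ is at least $(\lambda D-\delta)\psi$. Thus $r_\gamma\ge\lambda D-\delta$. Letting $\delta\to0$, $\lambda\to1$ and $D\uparrow A(\gamma,\beta)c^{1/Q}$ proves (8).

**• Proof of (9)**

Let $\gamma,\beta$ be tied and let $0<D<D(\gamma,\beta)$. We construct random variables $\xi_n\in[0,\lambda D]$ such that, for every continuous nondecreasing $w\ge0$,
$$\begin{aligned}\sup_{f\in\Sigma(\gamma)}\mathbb E_f\,w(\|T_n-f\|_\infty/\psi)&\ge\mathbb E\,w(\xi_n)-o(1),\\ \sup_{f\in\Sigma(\beta)}\mathbb E_f\,w(\|T_n-f\|_\infty/\psi)&\ge\mathbb E\,w(\lambda D-\xi_n)-o(1).\end{aligned}\tag{16}$$
This is enough. If $p\ge1$, take $w(z)=z^p$; Minkowski's inequality gives $r_\gamma+r_\beta\ge\lambda D$. If (10) holds, take $w(z)=(z-r_\gamma)_+^p$ in the first line and $w(z)=(z-r_\beta)_+^p$ in the second. Then $\xi_n\le r_\gamma+o_P(1)$ and $\lambda D-\xi_n\le r_\beta+o_P(1)$, with the same conclusion. In both cases, let $\lambda\to1$ and $D\uparrow D(\gamma,\beta)$.

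Let $(x^0,y^0)$ be a maximizer in (7), and define $\theta\in[0,1]$ by
$$\theta^q=(x^0)^2\big(A(\gamma,\beta)/D(\gamma,\beta)\big)^Q.$$
Then
$$(x,y):=(x_\theta,x'_{1-\theta})=\big(D/D(\gamma,\beta)\big)^{Q/2}(x^0,y^0).$$
We first treat the case $0<\theta<1$.

The function $G$ is strictly decreasing on $[0,1]$, so (6) holds for $(x,y)$ with strict inequalities. Projecting $(u,v)$ onto $[0,x]\times[0,y]$ does not increase either left-hand side. After a small perturbation, we obtain $u\in(0,x)$ and $v\in(0,y)$, both different from $\sqrt\kappa$, and numbers $\alpha,\alpha'$ such that
$$\Lambda_x(u,v)<\alpha<G(x),\qquad\Lambda_y(v,u)<\alpha'<G(y).\tag{17}$$

*Step 1: three priors.* Replacing $(\gamma,\beta,\theta)$ by $(\beta,\gamma,1-\theta)$ keeps the blocks and changes $F_0$ into $-F_0$. Call the rows $(b,s')$ of this second construction *columns*. Their bumps are $\phi'_{1-\theta}(\cdot-b-s')$. Consider three laws of $f$.

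- Under $\mathbf P_0$, $f=\lambda F_0$.
- Under $\mathbf P$, each row is independently *active* with probability $\pi=N^{\alpha-1}$, and $f=\lambda(F_0+\text{sum of the active row bumps})$.
- Under $\mathbf P'$, each column is independently active with probability $N^{\alpha'-1}$, and $f=\lambda(F_0-\text{sum of the active column bumps})$.

By Lemma 5, $f\in\Sigma(\gamma)$ under $\mathbf P$ and $f\in\Sigma(\beta)$ under $\mathbf P'$.

*Step 2: reduction to independent observations.* Given $f$, let $X$ be a vector of independent normal variables of unit variance, one for each row and each column. The mean is $x\tau$ for an active row, $y\tau$ for an active column, and $0$ otherwise.

Define a linear map $\Pi$ into $L^2(\mathbb R^d)$ as follows. It sends the basis vector of a row to $\lambda/(\varepsilon x\tau)$ times its bump, and the basis vector of a column to $-\lambda/(\varepsilon y\tau)$ times its bump. By (11), these images have norms $\lambda+o(1)$. They are orthogonal, except for a row and a column of the same block. By (14), the matrix of row–column inner products within a block has Hilbert–Schmidt norm $O(1/\ell)$. Thus $\|\Pi\|\le1$ for $n$ large.

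Let $\dot W'$ be an independent white noise. Given $f$, the generalized process
$$\Pi X+(\mathrm{Id}-\Pi\Pi^*)^{1/2}\dot W'$$
is a white noise shifted by $(f-\lambda F_0)/\varepsilon$. We may therefore regard $Y$, and hence $T_n$, as a function of $(X,\dot W')$. This function is the same under all three laws.

*Step 3: the priors cannot be detected.* This is Ingster's bound, and we include a short proof. Let $\mathcal L=\exp(x\tau X_k-x^2\tau^2/2)$ for a row $k$. For $z\ge-1$ and $a\in[1,2]$,
$$(\sqrt{1+z}-1)^2\le\min(|z|,z^2)\le|z|^a.$$
Apply this with $z=\pi(\mathcal L-1)$ and sum over the rows. The squared Hellinger distance between the laws of $X$ under $\mathbf P$ and $\mathbf P_0$ is then at most
$$O(N)\,\pi^a(1+\mathbf E_0\mathcal L^a)=O\big(N^{1+a(\alpha-1)+a(a-1)x^2}\big).$$
For $a=\min(2,1/x)$, the exponent equals $a(\alpha-G(x))<0$. The same argument applies to $\mathbf P'$. So the three laws of $(X,\dot W')$ are within $o(1)$ of each other in total variation.

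*Step 4: good blocks.* Mark a row if its observation is at least $u\tau$, and a column if its observation is at least $v\tau$. Under $\mathbf P_0$, the number of marked rows in a block is binomial with mean $N^{\kappa-u^2+o(1)}$. Let $k_1$ be the larger of $1$ and half this mean, so that $k_1=N^{(\kappa-u^2)_++o(1)}$.

A block has at least $k_1$ marked rows with probability $N^{-(u^2-\kappa)_++o(1)}$. Indeed, this probability tends to $1$ if $u^2<\kappa$, and it is equivalent to the mean if $u^2>\kappa$. Define $k_2$ in the same way for columns.

Call a block *good* if it has at least $k_1$ marked rows and at least $k_2$ marked columns. Under $\mathbf P_0$, the number of good blocks is binomial with mean $N^{e+o(1)}$, where
$$e=1-\kappa-(u^2-\kappa)_+-(v^2-\kappa)_+.$$
We claim that $e>0$. If $u^2<\kappa$, then $e=\min(1-\kappa,1-v^2)>0$. If $u^2>\kappa$, then (17) gives $e>1-x^2-G(x)\ge0$.

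Hence the number of good blocks is w.h.p. at least half its mean. By Step 3, this holds under all three laws.

*Step 5: conclusion.* For a block with centre $b$, put
$$\Delta_b=\psi^{-1}\max_s\min_{s'}\,(T_n-\lambda F_0)(b+s+s'),$$
where $s$ runs over its rows and $s'$ over its columns. Let $\Delta$ be a median of the $\Delta_b$ over the good blocks, with $\Delta=0$ if there are none.

W.h.p., the good blocks with $\Delta_b\le\Delta$ contain at least $N^{e_1+o(1)}$ marked rows, where
$$e_1=e+(\kappa-u^2)_+=1-u^2-(v^2-\kappa)_+>0.$$
Under $\mathbf P$, given $(X,\dot W')$, the rows are active independently. A marked row is active with conditional probability
$$\frac{\pi\mathcal L}{1-\pi+\pi\mathcal L}\ge\frac12\min\big(1,N^{\alpha-1+2xu-x^2}\big).$$
By (17),
$$e_1+\alpha-1+2xu-x^2=\alpha-\Lambda_x(u,v)>0.$$
So these conditional probabilities have a sum tending to infinity. W.h.p. under $\mathbf P$, some row $(b,s)$ with $\Delta_b\le\Delta$ is therefore active.

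For this row, there is $s'$ with $(T_n-\lambda F_0)(b+s+s')\le\Delta\psi$. Also $\phi_\theta(s')=(\theta D-o(1))\psi$, because $s'_i=O(h_i/\ell)$ for all $i$. Hence, w.h.p. under $\mathbf P$,
$$\|T_n-f\|_\infty/\psi\ge\lambda\theta D-\Delta-o(1).$$

In the same way, w.h.p. under $\mathbf P'$, some column $(b,s')$ with $\Delta_b\ge\Delta$ is active. Take the row $s$ attaining the maximum in $\Delta_b$. Then $(T_n-\lambda F_0)(b+s+s')\ge\Delta\psi$, and so
$$\|T_n-f\|_\infty/\psi\ge\lambda(1-\theta)D+\Delta-o(1).$$
Let $\xi_n$ be the projection of $\lambda\theta D-\Delta$ onto $[0,\lambda D]$. By Step 3, (16) holds with $\xi_n$ distributed according to $\mathbf P_0$.

It remains to treat $\theta\in\{0,1\}$. By symmetry assume $\theta=1$, so that $0<x<1$. Use rows only, with any $\alpha\in(0,G(x))$. Steps 2 and 3 still apply, and w.h.p. under $\mathbf P$ some row is active. Take
$$\xi_n=\big(\lambda D-\|T_n-\lambda F_0\|_\infty/\psi\big)_+.$$
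The first line of (16) follows from the triangle inequality. The second follows from $\lambda F_0\in\Sigma(\beta)$. ∎

## 5 Proof of Theorem 2

Fix $r\in\mathcal P(B)$ and $\delta>0$. For each ordered pair $(\gamma,\beta)\in B^2$ we construct an estimator $U_{\gamma\beta}$ such that
$$\sup_{[0,1]^d}(f-U_{\gamma\beta})\preceq_\gamma r_\gamma+\delta,\qquad\sup_{[0,1]^d}(U_{\gamma\beta}-f)\preceq_\beta r_\beta+\delta.\tag{18}$$
Given these, put
$$\tilde f(t)=\max_{\gamma\in B}\min_{\beta\in B}U_{\gamma\beta}(t).$$
For each $\nu\in B$ we have $\min_\beta U_{\nu\beta}\le\tilde f\le\max_\gamma U_{\gamma\nu}$. Hence $\|\tilde f-f\|_\infty\preceq_\nu r_\nu+\delta$. Letting $\delta=\delta_n$ tend to $0$ slowly enough gives (10).

By Proposition 1, we can take $U_{\gamma\gamma}=\hat f_\gamma$. Two cases remain.

**• Proof of (18) for an untied pair**

Let $\bar\gamma<\bar\beta$, $c=c(\gamma,\beta)$ and $D=r_\gamma+\delta/3$. By (8), $x_1>\sqrt c$. Choose $a\in(\sqrt c,x_1)$ and put
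$$\mathcal A=\Big\{\max_{t\in\mathcal G}|X_1(t)|>a\tau\Big\},\qquad\hat g=(PS+K_\beta-SK_\beta)Y.$$
The mean of $\hat g$ can be written in two ways:
$$PSf+K_\beta(f-Sf)=K_\beta f+S(Pf-K_\beta f).$$
By Proposition 2(a), it equals $Pf+o(\psi)$ on $\Sigma(\gamma)$. On $\Sigma(\beta)$ we also have $K_\beta f=f+O(\psi_n(\beta))$, so the mean equals $f+o(\psi)$. The kernel of $\hat g$ has squared norm $o(N)$, so the last statement of Lemma 2 applies.

On $\mathcal A$, let $U=\hat f_\gamma$. Outside $\mathcal A$, let $U(t)$ be the projection of $\hat f_\beta(t)$ onto $[\hat g(t)-\delta\psi/3,\ \hat g(t)+\delta\psi/3]$.

Let $f\in\Sigma(\beta)$. By Proposition 2(b), $\mathbb P_f(\mathcal A)\le N^{1-a^2+o(1)}$. So, outside an event of probability $o(N^{1-c})$, the event $\mathcal A$ fails and $\|\hat g-f\|_\infty\le\delta\psi/3$. In that case $\|U-f\|_\infty\le\|\hat f_\beta-f\|_\infty$. Lemma 3, (15) and Proposition 1 now give $\|U^\circ-f\|_\infty\preceq_\beta r_\beta$.

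Let $f\in\Sigma(\gamma)$. We have $|Pf-VPf|\le z_0\psi$ and $z_1=D-z_0$. If $\|f-Pf\|_\infty\ge D\psi$, then $\mathcal A$ occurs w.h.p., by Proposition 2(c). If $\|f-Pf\|_\infty<D\psi$, then w.h.p. either $\mathcal A$ occurs or
$$\|U-f\|_\infty\le\delta\psi/3+\|\hat g-Pf\|_\infty+D\psi\le(r_\gamma+\delta)\psi.$$
On $\mathcal A$ we use Proposition 1. In all cases $\|U-f\|_\infty\le(r_\gamma+\delta)\psi$ w.h.p., and Lemma 3 gives $\|U^\circ-f\|_\infty\preceq_\gamma r_\gamma+\delta$.

We take $U_{\gamma\beta}=U_{\beta\gamma}=U^\circ$.

**• Proof of (18) for a tied pair**

*Step 1: parameters.* Put $D=D(\gamma,\beta)+\delta/3$. Choose an integer $m\ge3D/\delta$ and let $\Theta=\{0,1/m,\dots,1\}$.

By (7) and (12), none of the points $(x_\theta,x'_{1-\theta})$ lies in the closed set $\mathcal F_\kappa$. So there is $\lambda\in(0,1)$ such that $a_\theta=\lambda x_\theta$ and $a'_\theta=\lambda x'_\theta$ satisfy
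$$(a_\theta,a'_{1-\theta})\notin\mathcal F_\kappa\qquad(\theta\in\Theta).$$
In particular, $a_1>1$ and $a'_1>1$.

There is $\eta\in(0,1)$ such that, for $\theta\in\Theta\cap(0,1)$, no point $(u,v)\in\mathbb R^2$ satisfies both
$$\Lambda_{a_\theta}(u,v)\le G(a_\theta)+\eta\tag{19}$$
and
$$\Lambda_{a'_{1-\theta}}(v,u)\le G(a'_{1-\theta})+\eta.\tag{20}$$
Indeed, if $a_\theta>1$ or $a'_{1-\theta}>1$, one of the right-hand sides is negative. Otherwise, projecting $(u,v)$ onto $[0,1]^2$ does not increase the left-hand sides. The claim then follows from the failure of (6), by compactness.

*Step 2: the estimator.* Let
$$\hat g=V(PS+P'S'-SS')Y.$$
By (13), $\|SS'\|_2^2\le\sup SS'\le\ell^dN^{1-\kappa}$. So the kernel of $\hat g$ has squared norm $o(N)$. On $\Sigma(\gamma)$, both $Sf$ and $P'f$ equal $f+o(\psi)$, by Proposition 2(a) and its primed version. The mean of $\hat g$ is then $VPf+o(\psi)$. By Lemma 2 and symmetry, w.h.p.
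$$\|\hat g-VPf\|_\infty\le\delta\psi/3\ \text{ on }\Sigma(\gamma),\qquad\|\hat g-VP'f\|_\infty\le\delta\psi/3\ \text{ on }\Sigma(\beta).\tag{21}$$

Let $\mathcal A$ be the union, over $\theta\in\Theta\setminus\{0\}$, of the events $\mathcal A(a_\theta,\eta/2)$ of Lemma 4 built from $(X_\theta(t))_{t\in\mathcal G}$. Define $\mathcal A'$ in the same way, using $a'_\theta$ and the values of $-X'_\theta$ at the centres of the $\beta$-cells. By Proposition 2(b), w.h.p. $\mathcal A$ fails on $\Sigma(\beta)$ and $\mathcal A'$ fails on $\Sigma(\gamma)$.

For $\theta\in\Theta\cap(0,1)$, let $\mathcal R_\theta$ be the set of $t\in[0,1]^d$ for which (19) holds at
$$(u,v)=\big(X_\theta([t]),\,-X'_{1-\theta}([t]')\big)/\tau.\tag{22}$$
Put $\mathcal R_0=[0,1]^d$ and $\mathcal R_1=\emptyset$. Let $\hat\theta(t)$ be the smallest $\theta\in\Theta$ with $t\notin\mathcal R_\theta$; thus $\hat\theta(t)\ge1/m$. Define
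$$U(t)=\begin{cases}+\infty&\text{on }\mathcal A,\\-\infty&\text{on }\mathcal A'\setminus\mathcal A,\\\hat g(t)+(z_{\hat\theta(t)}-r_\gamma)\psi&\text{otherwise.}\end{cases}$$
We take $U_{\gamma\beta}=U^\circ$. By Lemma 3, it suffices to show that w.h.p.
$$\sup(f-U)\le(r_\gamma+\delta)\psi\ \text{ on }\Sigma(\gamma),\qquad\sup(U-f)\le(r_\beta+\delta)\psi\ \text{ on }\Sigma(\beta).\tag{23}$$

*Step 3: the class $\Sigma(\gamma)$.* For $\theta\in\Theta\setminus\{0\}$, consider the deterministic set
$$\mathcal H_\theta=\{t\in[0,1]^d:(f-VPf)(t)\ge z_\theta\psi\}.$$
By Proposition 2(c), $\mathbb E_fX_\theta([t])\ge a_\theta\tau$ for $t\in\mathcal H_\theta$. If some $\mathcal H_\theta$ meets at least $N^{G(a_\theta)+\eta/2}$ $\gamma$-cells, then $\mathcal A$ occurs w.h.p., and $U=+\infty$.

Assume now that every $\mathcal H_\theta$ meets fewer cells. We show that w.h.p.
$$\mathcal H_\theta\subset\mathcal R_\theta\qquad\text{for all }\theta\in\Theta\setminus\{0\}.\tag{24}$$
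If $a_\theta>1$, which includes $\theta=1$, then $\mathcal H_\theta$ is empty. Otherwise put $g_0=G(a_\theta)+\eta>0$. Fix a $\gamma$-cell meeting $\mathcal H_\theta$, and let $\xi$ be the value of $X_\theta-\mathbb E_fX_\theta$ at its centre. In this cell, (22) gives $(a_\theta-u)_+\le|\xi|/\tau$.

By (13), the cell meets $O(N^\kappa)$ $\beta$-cells. If it is not contained in $\mathcal R_\theta$, then either $\xi^2>g_0\tau^2$, or
$$\xi^2+X'_{1-\theta}(t')^2>(g_0+\kappa)\tau^2$$
for the centre $t'$ of one of these $\beta$-cells.

The vector $(\xi,X'_{1-\theta}(t'))$ is normal. Its mean is $o(1)$, by the primed version of Proposition 2(b). Its covariance is $\mathrm{Id}+o(1)$, by (14) and Proposition 2(a). So the cell fails to lie in $\mathcal R_\theta$ with probability at most
$$2N^{-g_0}+O(N^\kappa)N^{-g_0-\kappa+o(1)}=N^{-g_0+o(1)}.$$
The sum over the cells meeting $\mathcal H_\theta$ is at most $N^{-\eta/2+o(1)}$. This proves (24).

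Suppose that (21) and (24) hold and that $\mathcal A'$ fails. If $\mathcal A$ occurs, there is nothing to prove. Otherwise $t\notin\mathcal H_{\hat\theta(t)}$ for every $t$, and so
$$f(t)<VPf(t)+z_{\hat\theta(t)}\psi\le U(t)+(r_\gamma+\delta/3)\psi.$$
This is the first half of (23).

*Step 4: the class $\Sigma(\beta)$.* Put
$$\mathcal H'_\theta=\{t\in[0,1]^d:(VP'f-f)(t)\ge z_\theta\psi\}.$$
Repeat the argument of Step 3 with the two classes exchanged and with the minus sign in Proposition 2(c). It shows that w.h.p. either $\mathcal A'$ occurs, or both of the following hold:

- $\mathcal H'_1=\emptyset$;
- for $\theta\in\Theta\cap(0,1)$ and $t\in\mathcal H'_{1-\theta}$, the point (22) satisfies (20).

W.h.p. $\mathcal A$ fails, so in the first case $U=-\infty$. Suppose then that $\mathcal A$ and $\mathcal A'$ both fail and that the two statements above hold. Since (19) and (20) are incompatible, $\mathcal H'_{1-\theta}\cap\mathcal R_\theta=\emptyset$ for all $\theta\in\Theta\setminus\{1\}$.

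Given $t$, take $\theta=\hat\theta(t)-1/m$. Then $t\in\mathcal R_\theta$, so $(VP'f-f)(t)<z_{1-\theta}\psi$. By (21),
$$\frac{U(t)-f(t)}\psi\le\frac\delta3+z_{1-\theta}+z_\theta+\frac Dm-r_\gamma\le D(\gamma,\beta)+\delta-r_\gamma.$$
By (9), this is at most $r_\beta+\delta$. This proves (23) and the theorem. ∎

## 6 Proof of Theorem 3

The number $\Xi(C)$ is the smallest $t>0$ such that $tC\in\mathcal P(B)$. Also $R_n(T_n,C)=t^pR_n(T_n,tC)$. Theorem 2 with $r=\Xi(C)C$ therefore gives
$$\limsup_n\inf_{T_n}R_n(T_n,C)\le\Xi(C)^p.$$
Suppose that the lower limit were less than $t^p$ for some $t<\Xi(C)$. Theorem 1 would then give $tC\in\mathcal P(B)$, a contradiction. The last assertion follows directly from Theorems 1 and 2. ∎

## 7 Proof of Theorem 4

Put $k=\sqrt\kappa$ and $x_*=x_*(\kappa)$. Elementary calculus gives
$$x_*=\max_{0<w\le1-k}\Big(2-w-\frac{1-\kappa}{2w}\Big),\qquad\frac{1+k}2\le x_*<1.\tag{25}$$
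Let $w$ be the maximizer and take $u=v=1-w\ge k$. Then
$$(x_*-u)^2+v^2-\kappa=(1-x_*)^2=G(x_*).$$
Hence $(x_*,x_*)\in\mathcal F_\kappa$.

We next prove that
$$x+y\le2x_*\qquad\text{on }\mathcal F_\kappa.\tag{26}$$
If $\min(x,y)\le k$, then $x+y\le1+k\le2x_*$. Otherwise, we may take $u\in[k,x]$ and $v\in[k,y]$ in (6). Since $G(z)\le(1-z)^2$,
$$(x-u)^2+v^2-\kappa\le(1-x)^2,\qquad(y-v)^2+u^2-\kappa\le(1-y)^2.$$
The right-hand sides are less than $(1-k)^2<1-\kappa$, so $u,v<1$. Put $w=1-u$, $w'=1-v$ and $s=w+w'$. Thus $w,w'\in(0,1-k]$.

The two inequalities say that $2xw$ and $2yw'$ are at most $\kappa-(1-s)^2+2ww'$. Therefore
$$x+y\le F(w,w'):=s+\frac{s\,(\kappa-(1-s)^2)}{2ww'}.$$
By (25), $F\le2x_*$ on the diagonal $w=w'$.

If $|1-s|\ge k$, the numerator is nonpositive. Then $F(w,w')\le F(s/2,s/2)\le2x_*$.

If $|1-s|<k$, put $t=s-1+k$, so that $0<t\le t_0:=\min(2k,1-k)$. From $(1-k-w)(1-k-w')\ge0$ we get $ww'\ge(1-k)t$. Hence
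$$F(w,w')\le F(1-k,t)=\frac{(1-k+t)(2-t)}{2(1-k)}.$$
The right-hand side increases for $t\le(1+k)/2$, and $t_0\le(1+k)/2$. So $F(w,w')\le F(1-k,t_0)$. The point $(1-k,t_0)$ either lies on the diagonal or has $|1-s|=k$. Both cases were treated above, which proves (26).

Here $I=\{1\}$, $J=\{2\}$, $C_0(\beta)=C_0(\gamma)$, and
$$A(\gamma,\beta)^Q=A(\beta,\gamma)^Q=C_0(\gamma)^Q\,2^{1/\gamma_1+Q-q}.$$
By (26) and the concavity of $z^{2/q}$, the maximum in (7) is attained at $(x_*,x_*)$. Thus
$$D(\gamma,\beta)^Q=A(\gamma,\beta)^Q\,2^qx_*^2=(2C_0(\gamma))^Q\,2^{1/\gamma_1}x_*^2.$$
Theorem 3 with $B=\{\gamma,\beta\}$ and $C_\gamma=C_\beta=C_0(\gamma)$ gives the limit.

For $\gamma=(1,a)$ we have $\kappa=(1-a)/(1+a)$. The function $x_*$ is increasing, and $x_*(1/9)=2/3<1/\sqrt2$. So $2x_*^2\le1$ if and only if $\sqrt\kappa\le\sqrt2-1$, that is, $a\ge1/\sqrt2$. ∎

## 8 Proofs of the lemmas and propositions

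**Proof of Lemma 1.** Dirichlet's integral gives
$$\int\Big(1-\sum_i|u_i|^{\gamma_i}\Big)_+^2du=\frac{2^{d+1}\prod_i\Gamma(1+1/\gamma_i)}{\Gamma(3+1/\bar\gamma)}.$$
By scaling, $\|\phi\|_2^2$ is this number times $(a\psi)^{Q(\gamma)}\prod_i(k_iL_i)^{-1/\gamma_i}$. Dividing by $\varepsilon^2\tau^2\sim2\sigma^2\psi^{Q(\gamma)}/(2\bar\gamma+1)$ gives the limit. The orders of the two norms follow from the same scaling. ∎

**Proof of Lemma 2.** The centred Gaussian field $(KY-Kf)/\varepsilon$ has variance at most $v^2$. In its canonical metric, the cube is covered by $(1+\sqrt d\,(n^a/s)^a)^d$ balls of radius $s$. Dudley's entropy bound shows that its expected sup-norm is $O(v\sqrt\ell)$. By the Borell–TIS inequality, the sup-norm exceeds its expectation by $vz$ with probability at most $e^{-z^2/2}$. See Adler and Taylor (2007, Theorems 1.3.3 and 2.1.1). The last assertion follows from $\varepsilon^2N\ell=\sigma^2\psi^2$. ∎

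**Proof of Proposition 1.** Let $\phi=(C_0(\gamma)\psi-\rho)_+$ and $s=\|\phi\|_2^2/\|\phi\|_1\asymp\psi$. Then
$$|K_\gamma f([t])-f(t)|\le\int K_\gamma\rho+o(\psi)=C_0(\gamma)\psi-s+o(\psi).$$
By Lemma 1, the stochastic term at a centre has standard deviation $\varepsilon\|\phi\|_2/\|\phi\|_1\sim s/\tau$. Let $Z$ be the largest absolute value of $N^{1+o(1)}$ standard normal variables. The union bound gives $\mathbb E(Z/\tau-1)_+^p\to0$, and the result follows. ∎

**Proof of Lemma 3.** Let $\check f=(K_\gamma+K_\beta-K_\gamma K_\beta)Y$. Its bias is $-(\mathrm{Id}-K_\gamma)(\mathrm{Id}-K_\beta)f$. The two factors commute, and each has norm at most $2$ on bounded functions. So the bias is $O(\psi)$ on both classes. The kernel has squared norm $O(N)$. By Lemma 2, for $M$ large enough, the variable
$$\zeta=2\|\check f-f\|_\infty\,\mathbf 1\{\|\check f-f\|_\infty>M\psi/2\}$$
satisfies $\mathbb E_f\zeta^p=o(n^{-p})$.

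Let $U^\circ(t)$ be the projection of $U(t)$ onto $[\check f(t)-M\psi/2,\ \check f(t)+M\psi/2]$. If $\zeta=0$, this interval contains $f(t)$, and the inequality follows. If $\zeta>0$, then $|U^\circ-f|\le\zeta$. ∎

**Proof of Lemma 4.** If $x>1$, the assumption in (b) says that some mean is at least $x\tau$. The event $\{\max_tX_t>(1+x)\tau/2\}$ then has both properties.

Let $x\le1$ and $a=\min(2x,1)\ge x$. Then
$$G(x)=(a-x)^2+(1-a^2)/2.$$
Choose an even integer $k>2/c_0$ and define
$$\chi(y)=\sum_{j=0}^k(-1)^j\binom kj\exp\Big(-\frac{jy}\tau-\frac{j^2}{2\tau^2}\Big)\,\mathbf 1\{y>a\tau-j/\tau\}.$$
For $X\sim\mathcal N(\mu,1)$, completing the square in each term gives
$$m(\mu):=\mathbb E\chi(X)=(1-e^{-\mu/\tau})^k\,\bar\Phi(a\tau-\mu).$$
This function is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$.

For $n$ large, $|\chi(y)|\le2^k\mathbf 1\{y>a\tau-k/\tau\}$. Hence
$$\mathbb E\chi(X)^2\le4^k\,\bar\Phi(a\tau-\mu-k/\tau).$$
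For $\mu\le1$, this is at most $N^{-a^2+o(1)}$. For $\mu\ge1$, it is $O(\tau^k)\,m(\mu)$. To see this, note that $1-e^{-\mu/\tau}\ge1/(2\tau)$, and that $|(\log\bar\Phi)'(z)|\le1+\tau$ for $z\le\tau$.

Let $T=\sum_{t\in\mathcal G}\chi(X_t)$. By the independence assumption,
$$\operatorname{Var}T\le N^{o(1)}\sum_t\mathbb E\chi(X_t)^2\le N^{o(1)}\big(\mathbb ET+N^{1-a^2}\big).$$
Take $\mathcal A(x,\eta)=\{T>N^{(1-a^2+\eta)/2}\}$.

In case (a), $\mathbb ET\le N^{1-kc_0+o(1)}\to0$. In case (b), since $m\ge0$,
$$\mathbb ET\ge N^{G(x)+\eta}\,m(x\tau)=N^{(1-a^2)/2+\eta+o(1)}.$$
In both cases, Chebyshev's inequality bounds the probability of error by $N^{-\eta+o(1)}$. ∎

**Proof of Proposition 2.** (a) On $\Sigma(\gamma)$ we have $|Sf-f|\le\psi\sum_iL_i\ell^{-\gamma_i}$. Since $\beta_j>\gamma_j$ for $j\in J$, there is $c_0>0$ such that, on $\Sigma(\beta)$,
$$|Pf-f|\le\sum_{j\in J}L_j(\ell^{d+1}h_j)^{\beta_j}\le\psi N^{-2c_0}.\tag{27}$$
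As $J\ne\emptyset$, the probability density $PS$ is bounded by $N\ell^{-2}$, so $\|PS\|_2^2=o(N)$. Similarly, $\sup P\phi_\theta=O(\psi\ell^{-d-1})$. Hence
$$\|P\phi_\theta\|_2^2\le\|\phi_\theta\|_1\sup P\phi_\theta=o(\|\phi_\theta\|_2^2).$$

(b) The kernel of $X_\theta$ is supported in a box with sides $O(\ell^{d+1}h_i)$. This gives the independence property. By (a),
$$\mathbb E_fX_\theta(t)=\frac{1+o(1)}{\varepsilon\|\phi_\theta\|_2}\int\phi_\theta(w)\,(f-Pf)(t+w)\,dw.\tag{28}$$
On $\Sigma(\beta)$, this is $O(\tau N^{-2c_0})$ by (27) and Lemma 1.

(c) Replacing $f$ by $-f$, we may take the plus sign. Put $g=Pf\in\Sigma(\gamma)$. The function $f-Vg$ varies by $o(\psi)$ on a cell. So, with $t_0=[t]$,
$$(f-Vg)(t_0)\ge z_\theta\psi-o(\psi).$$
For $j\in J$, differentiating the box average gives $|\partial_jg|\le L_j(2\ell^{d+1}h_j)^{\gamma_j-1}$. Since $\gamma_j<\beta_j\le1$, a displacement of order $h_j$ in direction $j$ changes $g$ by $o(\psi)$.

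Let $w_E$ be $w$ with the coordinates outside $E$ set to zero. Whenever $\phi_\theta(w)>0$,
$$f(t_0+w)\ge f(t_0)-\rho(w),\qquad g(t_0+w)\le g(t_0+w_E)+\rho_I(w)+o(\psi).$$
Subtracting, and using the definition of $\phi_\theta$, we get
$$(f-g)(t_0+w)\ge\phi_\theta(w)+f(t_0)-g(t_0+w_E)-\rho_E(w)-\theta\big(D\psi-2\rho_E(w)\big)-o(\psi).$$
By scaling, the integral of $\phi_\theta$ over the variables in $I\cup J$ is proportional to $(D\psi-2\rho_E)_+^{q-1}$. So the $E$-marginal of $\phi_\theta/\|\phi_\theta\|_1$ is $V$, whatever $\theta$ is. Integrating against $\phi_\theta$ gives
$$\int\phi_\theta(w)(f-g)(t_0+w)\,dw\ge\|\phi_\theta\|_2^2+\|\phi_\theta\|_1\big[(f-Vg)(t_0)-z_\theta\psi-o(\psi)\big].$$
The right-hand side is at least $(1-o(1))\|\phi_\theta\|_2^2$. Now use (28) and (11). ∎

**Proof of Lemma 5.** It is enough to check the Hölder condition on lines parallel to the axes.

In its own variable, $Z_i$ is Hölder with exponent $m_i$ and constant $L_i$. For any exponent $m<m_i$, it is Hölder with constant $L_iH_i^{m_i-m}=o(1)$. Since $|2\theta-1|\le1$, this shows that $\lambda F_0\in\Sigma(\beta)$.

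In a direction $j\in J$, the $\gamma_j$-Hölder constant of $F_0$ is $o(1)$. The function $g$ is the maximum of its bumps, so its constant is at most $L_j$. The factor $\lambda<1$ absorbs the $o(1)$.

Now let $i\in I\cup E$, so that $m_i=\gamma_i$. Put $k=2$ if $i\in I$, and $k=2\theta$ if $i\in E$. On a line in direction $i$, at most one bump per block is nonzero. Up to an additive constant, $F_0+g$ on this line is therefore
$$(k-1)Z_i+\sum_b\big(a_b-kL_i|t_i-b_i|^{\gamma_i}\big)_+.\tag{29}$$
Here the $b_i$ are distinct points of $H_i\mathbb Z$, and $a_b\le\theta D\psi\le\min(1,k)D\psi$.

For $|t_i-b_i|\le H_i/2$, we have $Z_i=L_i|t_i-b_i|^{\gamma_i}$. For $|t_i-b_i|\ge H_i/2$, the term indexed by $b$ vanishes, and
$$a_b-L_i|t_i-b_i|^{\gamma_i}\le\min(0,k-1)D\psi\le(k-1)Z_i.$$
Hence (29) equals
$$\max\Big\{(k-1)Z_i,\ \max_b\big(a_b-L_i|t_i-b_i|^{\gamma_i}\big)\Big\},$$
where the inner maximum is omitted if the line meets no bump. Since $|k-1|\le1$, this is a maximum of $\gamma_i$-Hölder functions with constant $L_i$. ∎
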